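# Finding Near-Optimal Proxy Sets of Bounded Divergence with Influence Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model can perform unevenly across groups because many of its inputs each carry some information about a sensitive attribute. We study how to find the inputs responsible: choose at most $k$ of $d$ features so that giving the minority group the majority's conditional distributions on these features reduces a discrimination metric the most. We give a randomized descent procedure driven by the influence scores of single individuals. Its output is as good, up to $\epsilon$, as every set of at most $k$ features whose worst-case conditional Rényi divergences sum to at most $B$. The procedure needs samplers for the conditional distributions, bounds on these divergences, and black-box access to the audited model and an outcome model. It applies to Lipschitz functions of the confusion matrix, for arbitrary models and arbitrarily dependent features. For $B\ge\log(1/\epsilon)$ it runs in time $\exp(O(B^2/\epsilon^2))\,\mathrm{poly}(d)$, however large $k$ is. Under the randomized Gap Exponential Time Hypothesis this exponent is optimal up to a constant, even for independent binary features. If the divergences are bounded only on average over individuals, the problem is NP-hard for some constant $\epsilon$.

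## 1. Introduction

A model that never sees race or gender can still treat groups differently, because its inputs are distributed differently in each group. Once an audit has found such a disparity, the next question is which inputs are responsible.

The answer is often a set of features. Consider a credit model that reads thousands of spending indicators. No single indicator says much about the applicant's group, yet several hundred of them may jointly account for the gap in approvals. Their effects may also reinforce or cancel one another inside the model. Ranking the features one at a time misses these interactions, and trying every set is infeasible.

Wang, Ustun and Calmon (2018) proposed to look for such proxies with influence functions, which describe how a discrimination metric responds to small changes in the minority distribution. They observe that their proxy scores carry only local information. In this paper, we show that influence functions can nevertheless solve the global problem. The idea is to evaluate them on one individual at a time, without averaging over the population. We make three contributions:

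1. We define an influence score for each feature and individual. An exact identity relates these scores at the current distribution to the effect of *any* set of features (Proposition 2).

2. We give an approximation scheme for the best proxy set under any Lipschitz metric of the confusion matrix (Theorem 1 and Corollary 1). Given conditional samplers and divergence bounds, it competes with all sets of *divergence cost* at most $B$ (Definition 2). Such sets may contain any number of features. The size constraint is met exactly, and for $B\ge\log(1/\epsilon)$ the running time is $\exp(O(B^2/\epsilon^2))\,\mathrm{poly}(d)$.

3. We prove that the exponent $B^2/\epsilon^2$ is optimal under the randomized Gap Exponential Time Hypothesis (Theorem 2). We also prove that the problem becomes NP-hard if the cost is replaced by the overall divergence from the minority distribution (Proposition 3).

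### Related Work

Wang et al. (2018, 2019) descend over all distributions on the input space to reach one with less discrimination. We restrict the changes to a chosen set of features, which makes the problem combinatorial and non-convex.

Replacing some conditional distributions of one population by those of another is standard in wage decompositions (DiNardo et al., 1996), mediation analysis (Zhou, 2022) and change attribution (Budhathoki et al., 2021; Zhang et al., 2023; Quintas-Martinez et al., 2024; Bewley et al., 2026). These works estimate the effect of a given set, or summarize all sets by Shapley values. Thams et al. (2022) optimize over shifts of mechanisms through a second-order approximation. Work on causal bandits (Lattimore et al., 2016; Feng and Chen, 2023; Xiong and Chen, 2023) optimizes over interventions by listing them or by assuming a parametric model. To our knowledge, no earlier method finds a near-optimal set of unbounded size, for a black-box model and dependent features, in time polynomial in $d$.

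Our analysis borrows several ideas. Proposition 2 modifies the performance difference lemma of Kakade and Langford (2002), which Even-Dar et al. (2009) combined with online learning. Our updates are mirror descent steps (Beck and Teboulle, 2003). Guessing a small sample from an unknown optimum is familiar from dense constraint satisfaction (Arora et al., 1995), Nash equilibria (Lipton et al., 2003) and free games (Aaronson et al., 2014). The last work also uses a birthday effect like the one behind Theorem 2. Our rounding lemma is a sequential version of the tensorization of maximal correlation (Witsenhausen, 1975).

## 2. Framework

Let $X=(X_1,\dots,X_d)$ be features with values in standard Borel spaces, listed in a fixed order. Let $P_0$ and $P_1$ be their distributions in the minority group ($S=0$) and the majority group ($S=1$). We write $P_{s,i}(\cdot|x_{<i})$ for the conditional distribution of $X_i$ in group $s$, specified for every prefix $x_{<i}$.

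The auditor can sample from each $P_{s,i}(\cdot|x_{<i})$. As in Wang et al. (2018), the auditor can also evaluate

- the audited model $h(x)=\Pr(\hat Y=1|X=x)$;
- an outcome model $y(x)=\Pr(Y=1|X=x,S=0)$.

Each sample, evaluation and arithmetic operation counts as one step.

### 2.1 Counterfactual Distributions

**Definition 1.** For $p\in[0,1]^d$, the counterfactual distribution $Q_p$ generates the features in order from
$$Q_{p,i}\triangleq(1-p_i)P_{0,i}+p_iP_{1,i}.$$
When $p$ is the indicator of a set $A\subseteq[d]$, we write $Q_A$.

Thus $Q_A$ describes the minority group after the features in $A$ have been equalized, with the changes passed on to later features. Also, $Q_p$ is the average of $Q_A$ over a random set that contains each $i$ independently with probability $p_i$.

**Definition 2.** Let $u_i\in(0,\infty]$ be known bounds such that
$$\chi^2\big(P_{1,i}(\cdot|x_{<i})\,\|\,P_{0,i}(\cdot|x_{<i})\big)\le u_i\quad\text{for all }x_{<i}.$$
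The divergence cost of feature $i$ is $w_i\triangleq\log(1+u_i)$. The cost of a set is $w(A)\triangleq\sum_{i\in A}w_i$.

A small cost does not imply a small set. If every $u_i\le B/d$, then all $2^d$ sets have cost at most $B$. We also do not require $w([d])$ to be small, so the full feature vector may reveal $S$ exactly.

In several common models, the cost is determined by the distance from $Q_A$ to $P_0$. Let $\mathrm D_2=\log(1+\chi^2)$ be the Rényi divergence of order two. All proofs are in Appendix A.

**Proposition 1.** *We always have $\mathrm D_2(Q_A\|P_0)\le w(A)$. If each $u_i$ is the supremum of the divergences that it bounds, then:*

- *Equality holds for independent features. It also holds when $X_i=a_i(X_{<i})+\xi_i$, where the functions $a_i$ are arbitrary and shared by the groups, and the independent noises $\xi_i$ have group-dependent laws.*
- *$w(A)\le\gamma^{-r-1}\mathrm D_{\mathrm{KL}}(Q_A\|P_0)$ when both groups follow Bayesian networks on binary features, with a common graph of in-degree at most $r$ that respects the order, and all conditional probabilities lie in $[\gamma,1-\gamma]$.*

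### 2.2 Choice of Metrics

Fix a constant number of statistics $\ell_1,\dots,\ell_m$ with values in $[0,1]$. Let
$$F(p)\triangleq\big(\mathbb E_{Q_p}[\ell_j(X)]\big)_{j\le m},$$
and define $F(A)$ likewise. We consider metrics $\mathsf M(A)=\Gamma(F(A))$, where $\Gamma$ is a given function that is $L$-Lipschitz in the maximum norm.

The statistics $(h,\ y,\ hy,\ |y-h|)$ give the following performance measures under $Q_A$.

| Performance measure | Value |
|---|---|
| Positive prediction rate | $F_1$ |
| Calibration error | $F_4$ |
| False discovery rate (FDR) | $(F_1-F_3)/F_1$ |
| False negative rate (FNR) | $(F_2-F_3)/F_2$ |
| False positive rate (FPR) | $(F_1-F_3)/(1-F_2)$ |

The corresponding *gap* is the absolute difference from the majority's value. It is Lipschitz when the denominator is bounded away from zero. Sums and maxima of gaps, such as equalized odds, are also covered.

## 3. Computing Influence Scores

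Fix $p$ and a statistic $\ell$ with values in $[0,1]$. Let $V_i(x_{\le i})$ be the mean of $\ell$ when the prefix $x_{\le i}$ is completed according to $Q_p$. Then $V_0=\mathbb E_{Q_p}\ell$ and $V_d=\ell$. The influence function of this mean is $\psi=\ell-V_0$, so $V_i-V_0$ is the conditional expectation of $\psi$ given the first $i$ features.

**Definition 3.** For $\epsilon\ge0$, the influence score of feature $i$ at the individual $x$ is
$$g_i(x)\triangleq\mathbb E_{P_{1,i}(\cdot|x_{<i})}\big[V_i+\epsilon V_i^2\big]-\mathbb E_{P_{0,i}(\cdot|x_{<i})}\big[V_i+\epsilon V_i^2\big].$$
We write $v_i(x)$ for the variance of $V_i$ under $Q_{p,i}(\cdot|x_{<i})$.

When $\epsilon=0$, the average of $g_i$ over $Q_p$ is the derivative of $\mathbb E_{Q_p}\ell$ in $p_i$. For independent binary features and $p=0$, this average is the signed proxy score of Wang et al. (2018) times the difference in the feature's prevalence between the groups.

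Averaging can erase the signal. Let four features be independent uniform signs under $P_0$, and all equal to $1$ under $P_1$. For $\ell=\frac12-\frac18(x_1-x_2)(x_3-x_4)$, we get
$$\mathbb E_{Q_p}\ell=\tfrac12-\tfrac18(p_1-p_2)(p_3-p_4).$$
The set $\{1,3\}$ lowers the mean by $1/8$. Yet the gradient vanishes along the whole diagonal, and so do the Shapley values, which are its integrals there (Owen, 1972). The individual score $g_3(x)=-(x_1-x_2)/8$ does not vanish.

The next proposition shows that individual scores detect every set that improves the mean by more than $\epsilon$.

**Proposition 2.** *For every $p$ and every set $A^*$ with indicator $p^*$,*
$$\mathbb E_{Q_{A^*}}\sum_{i=1}^d\big[(p_i-p_i^*)g_i(X)-\epsilon v_i(X)\big]=V_0+\epsilon V_0^2-\mathbb E_{Q_{A^*}}[\ell+\epsilon\ell^2].\tag{1}$$
*The right side is at least $\mathbb E_{Q_p}\ell-\mathbb E_{Q_{A^*}}\ell-\epsilon$.*

The quadratic term in Definition 3 produces the term $\epsilon v_i$ in (1). This term will pay for the noise in the descent steps, which is how we obtain the optimal exponent.

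Scores are easy to estimate. Draw $X_i$ from $P_{s,i}(\cdot|x_{<i})$, and complete the prefix twice, independently, according to $Q_p$. If the two values of the statistic are $\ell'$ and $\ell''$, then $\ell'+\epsilon\ell'\ell''$ is unbiased for the term of $g_i(x)$ with index $s$. For $\epsilon\le1/5$, the difference of the two estimates has variance at most $1$. Hence, for any $\alpha>0$, averaging $\lceil d^2/\alpha^2\rceil$ copies gives estimates with
$$|\hat g_i|\le2,\qquad \mathbb E\sum_{i=1}^d|\hat g_i-g_i(x)|\le\alpha.\tag{2}$$

## 4. Optimization and Hardness

### 4.1 From Local Scores to Global Optima

Given $B\ge1$ and $0<\epsilon\le1/5$, set
$$\eta=\frac\epsilon8,\qquad\theta=\frac{\epsilon^2}{2m},\qquad\alpha=\frac{\epsilon\theta}B,\qquad T=\Big\lceil\frac{16B}{\epsilon^2}\Big\rceil,\qquad N=\Big\lceil\frac{400\,e^BT}{\alpha^2}\Big\rceil.$$
Call feature $i$ *light* if $w_i\le\theta$, and *heavy* if $\theta<w_i\le B$. Algorithm 1 changes light features gradually and heavy features all at once. It never changes the other features.

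**Algorithm 1** Individual Influence Descent (one run)

*Initialize* $p\leftarrow0$, and draw $\kappa$ uniformly from $\{0,\dots,d\}$. *Repeat* $T$ times:

1. Output a random set that contains each $i$ independently with probability $p_i$.
2. Draw $\ell$ uniformly from the $2m$ functions $\ell_j$ and $1-\ell_j$.
3. Draw one individual $X\sim P_0$, and compute estimates $\hat g_i$ of the scores $g_i(X)$ as in (2).
4. For each light $i$, set $1-p_i\leftarrow\min\{1,(1-p_i)e^{\eta\hat g_i/u_i}\}$.
5. For each light $i$, set $1-p_i\leftarrow\min\{1,(1-p_i)e^{\lambda/u_i}\}$. Here $\lambda$ is the least nonnegative multiple of $\eta\epsilon/d$ that results in $\sum_{i\text{ light}}p_i\le\kappa$.
6. *Flag* each heavy $i$ with $p_i=0$ and $|\hat g_i|>\alpha$. For each flag independently, set $p_i\leftarrow1$ with probability $1/N$.

Repeated runs approximate every combination of statistics that a set of cost at most $B$ can achieve.

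**Theorem 1.** *Let $B\ge1$ and $0<\epsilon\le1/5$. Independent runs of Algorithm 1 with accuracy parameter $\epsilon/21$ produce, in total time*
$$\exp\Big(O\Big(\frac{B\,(B+\log(1/\epsilon))}{\epsilon^2}\Big)\Big)\,\mathrm{poly}(d),$$
*a list of sets with the following property. With probability at least $0.99$, for every $A^*$ with $w(A^*)\le B$, the list contains a set $A$ such that*
$$|A|\le|A^*|\qquad\text{and}\qquad\|F(A)-F(A^*)\|_\infty\le\epsilon.$$
*The constant in the exponent depends only on $m$, and the degree of the polynomial is absolute.*

**Corollary 1.** *Fix $m$ and $L$. For $0<\epsilon\le1/5$, $B\ge\log(1/\epsilon)$ and any $k$, one can find in time $\exp(O(B^2/\epsilon^2))\,\mathrm{poly}(d)$ a set $A$ such that, with probability at least $0.9$,*
$$|A|\le k\qquad\text{and}\qquad\mathsf M(A)\le\min\{\mathsf M(A^*):|A^*|\le k,\ w(A^*)\le B\}+\epsilon.$$

When $w([d])\le B$, the minimum is over all sets of at most $k$ features. In general, the cost of the returned set is not constrained.

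The proof has two parts. If the individuals in step 3 came from the unknown distribution $Q_{A^*}$, then Proposition 2 would turn the problem into online linear optimization, and $O(B/\epsilon^2)$ individuals would suffice. They actually come from $P_0$. Each such substitution lowers the success probability by a factor of about $e^{B}$, which gives the exponent $B^2/\epsilon^2$.

### 4.2 Lower Bounds

The randomized Gap Exponential Time Hypothesis, or Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), concerns 3-CNF formulas with $n$ variables and $O(n)$ clauses. It states that no randomized $2^{o(n)}$-time algorithm distinguishes satisfiable formulas from those in which every assignment violates a certain constant fraction of the clauses.

In the next two results, $\mathsf M$ is any one of the FDR, FNR and FPR gaps, and all denominators equal $1/2$. A set is *$\epsilon$-optimal* if $\mathsf M(A)\le\min_{A^*}\mathsf M(A^*)+\epsilon$.

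**Theorem 2.** *Assume Gap-ETH. No randomized algorithm finds an $\epsilon$-optimal set with probability $2/3$ in time $\exp(o(B^2/\epsilon^2))\,\mathrm{poly}(d)$ on all instances with independent binary features and $w([d])\le B$. This holds when $\epsilon$ is a sufficiently small constant and $B\to\infty$. It also holds when $\epsilon\to0$ and $B=\log(1/\epsilon)$.*

The supremum over prefixes in Definition 2 cannot be replaced by an average.

**Proposition 3.** *For every $\beta>0$ there is an $\epsilon>0$ such that finding an $\epsilon$-optimal set is NP-hard, even when $e^{-\beta}\le dQ_A/dP_0\le e^{\beta}$ for every $A$.*

In these hard instances the two groups are nearly indistinguishable, but the features on which they differ vary from one individual to the next.

## 5. Discussion

Influence functions contain enough information to find near-optimal proxy sets among those of bounded divergence cost. The exponential part of the running time depends on how much the proxies reveal about the sensitive attribute, and does not depend on how many there are.

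The results concern computation for given conditional distributions and a given outcome model. Suppose instead that these are fitted, that the worst-case total variation errors of the conditionals sum to $\Delta$, and that the statistics have uniform error at most $\Delta$. Coupling the features one at a time shows that every $F(A)$ then moves by at most $2\Delta$. A causal reading of $Q_A$ further requires a causal order of the features and no hidden confounding. Finally, the constants in Theorem 1 are large, and we have not evaluated the procedure empirically.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

*Proof.* We have $dQ_A/dP_0=\prod_{i\in A}dP_{1,i}/dP_{0,i}$ whenever $w(A)<\infty$. Integrate its square under $P_0$, starting from the last feature. Each $i\in A$ contributes a factor of at most $1+u_i$, so
$$\mathbb E_{P_0}\big[(dQ_A/dP_0)^2\big]\le e^{w(A)}.\tag{3}$$
For independent features and for additive noise, the conditional divergence does not depend on the prefix. Hence equality holds, and both divergence and cost are infinite if some $u_i$ with $i\in A$ is infinite.

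In the Bayesian network, Pinsker's inequality shows that each conditional $\chi^2$-divergence is at most $1/\gamma$ times the conditional KL-divergence. Every configuration of the parents of $i$ has $Q_A$-probability at least $\gamma^r$. Therefore
$$w_i\le u_i\le\gamma^{-r-1}\,\mathbb E_{Q_A}\mathrm D_{\mathrm{KL}}(P_{1,i}\|P_{0,i}).$$
Sum over $i\in A$ and apply the chain rule. □

### A.2 Proof of Proposition 2

*Proof.* Let $f(t)=t+\epsilon t^2$. Under $Q_{p,i}(\cdot|x_{<i})$, the variable $V_i$ has mean $V_{i-1}$ and variance $v_i$. So $f(V_i)$ has mean $f(V_{i-1})+\epsilon v_i$. Since $Q_{p,i}-Q_{p^*,i}=(p_i-p_i^*)(P_{1,i}-P_{0,i})$,
$$(p_i-p_i^*)g_i-\epsilon v_i=f(V_{i-1})-\mathbb E_{Q_{A^*}}[f(V_i)\mid X_{<i}].$$
Take expectations under $Q_{A^*}$ and sum over $i$. The sum telescopes to (1). The lower bound follows from $0\le\ell\le1$. □

### A.3 Proof of Theorem 1

We analyze Algorithm 1 with parameter $\epsilon$, obtain accuracy $21\epsilon$, and rescale at the end. Write $q_i=1-p_i$. The first two lemmas concern one feature and one prefix. There we drop the index $i$, and write $P_0,P_1,Q$ for the conditional distributions.

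**Lemma 1.** *If $q>0$ and $u<\infty$, then $qg^2\le2uv$. If also $|g|\ge3u$, then $g^2\le8uv$.*

*Proof.* Let $\varphi=f(V)-\mathbb E_Qf(V)$. Since $f$ is $\frac75$-Lipschitz on $[0,1]$, we have $\mathbb E_Q\varphi^2\le2v$ and $|\varphi|\le2$. Since $Q\ge qP_0$,
$$\int\frac{(dP_1-dP_0)^2}{dQ}\le\frac uq.\tag{4}$$
The first claim follows by applying the Cauchy–Schwarz inequality to $g=\int\varphi\,(dP_1-dP_0)$.

Let $a=\mathbb E_{P_0}\varphi^2$. We have $\chi^2(Q\|P_0)\le u$, so the same inequality gives
$$a\le\mathbb E_Q\varphi^2+\sqrt{u\,\mathbb E_{P_0}\varphi^4}\le2v+2\sqrt{ua}\le2v+\frac a2+2u.$$
Hence $g^2\le ua\le4uv+4u^2$. If $|g|\ge3u$, then $4u^2\le g^2/2$, and the second claim follows. □

Define $D(a,b)=a\log(a/b)-a+b\ge0$ for $a\ge0$ and $b>0$.

**Lemma 2.** *Let $q\in(0,1]$, $p^*\in\{0,1\}$, $q^*=1-p^*$ and $\hat q=\min\{1,qe^{\eta\hat g/u}\}$. Then*
$$(p-p^*)g\le\frac u\eta\big[D(q^*,q)-D(q^*,\hat q)\big]+4\eta v+|\hat g-g|.$$

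*Proof.* Let $z=\eta g/u$ and $q'=\min\{1,qe^z\}$. We have
$$D(q^*,q)=D(q^*,q')+D(q',q)+(q^*-q')\log(q'/q).$$
The last term equals $(q^*-q')z$ if $q'=qe^z$. Otherwise $q'=1$ and $\log(q'/q)\le z$, so it is at least $(q^*-q')z$. Rearranging gives
$$z(p-p^*)\le D(q^*,q)-D(q^*,q')+R,\qquad R\triangleq z(q'-q)-D(q',q).$$

If $|z|\le1$, maximizing over all $q'\ge0$ gives $R\le q(e^z-1-z)\le qz^2$. By Lemma 1 this is at most $2\eta^2v/u$.

If $|z|>1$, then $|g|\ge3u$. On $[0,1]$ we have $D(q',q)\ge(q'-q)^2/2$, so $R\le z^2/2$. By Lemma 1 this is at most $4\eta^2v/u$.

Multiplying by $u/\eta$ proves the claim when $\hat g=g$. Finally, $D(q^*,b)$ is $1$-Lipschitz in $\log b$ for $b\le1$, and $|\log\hat q-\log q'|\le\eta|\hat g-g|/u$. □

**Lemma 3.** *Suppose $u_i\le\rho\le1$ whenever $0<p_i<1$. Let $A$ contain each $i$ independently with probability $p_i$. Then $\mathrm{Var}\,F_j(A)\le\rho/4$ for every $j$.*

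*Proof.* The function $F_j$ is multilinear, so we can write
$$F_j(z)-F_j(p)=\sum_{I\ne\emptyset}c_I\prod_{i\in I}(z_i-p_i),\qquad\sigma^2\triangleq\mathrm{Var}\,F_j(A)=\sum_{I\ne\emptyset}c_I^2\prod_{i\in I}p_iq_i.$$

Given $A$, draw $X\sim Q_A$. The joint density of $(A,X)$ is a product with one factor for each membership indicator. Given $X$, these indicators are therefore independent, with means
$$p_i'=\frac{d(p_iP_{1,i})}{dQ_{p,i}}(X_i|X_{<i}).$$
The variables $\delta_i=p_i'-p_i$ are martingale differences. They vanish if $p_i\in\{0,1\}$. Otherwise (4) gives
$$\mathbb E[\delta_i^2|X_{<i}]=p_i^2q_i^2\int\frac{(dP_{1,i}-dP_{0,i})^2}{dQ_{p,i}}\le\rho\,p_iq_i.$$

For functions $G$ and $H$ of $X_{<i}$, it follows that $\mathbb E(G+\delta_iH)^2\le\mathbb EG^2+\rho p_iq_i\,\mathbb EH^2$. Applying this for $i=d,\dots,1$ yields
$$\mathbb E\big(F_j(p')-F_j(p)\big)^2\le\sum_{I\ne\emptyset}c_I^2\prod_{i\in I}(\rho p_iq_i)\le\rho\sigma^2.$$
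Finally, $\mathbb E[\ell_j(X)|A]=F_j(A)$ and $\mathbb E[F_j(A)|X]=F_j(p')$. Hence
$$\sigma^2=\mathbb E\big[(F_j(A)-F_j(p))(\ell_j(X)-\tfrac12)\big]=\mathbb E\big[(F_j(p')-F_j(p))(\ell_j(X)-\tfrac12)\big]\le\tfrac12\sqrt\rho\,\sigma.\qquad\square$$

*Proof of Theorem 1.* Fix $A^*$ with $w(A^*)\le B$. Every feature in $A^*$ is light or heavy, and at most $B/\theta$ are heavy. Let $e_t=\|F(p)-F(A^*)\|_\infty$ at the start of round $t$.

**1. A guided run.** Consider a run whose choices are made with knowledge of $A^*$:

- $\kappa$ is the number of light features in $A^*$;
- $\ell$ is chosen so that $\mathbb E_{Q_p}\ell-\mathbb E_{Q_{A^*}}\ell=e_t$;
- a flagged feature is set to $1$ exactly when it belongs to $A^*$;
- each individual is drawn from $Q_{A^*}$.

Define the nonnegative potential
$$\Phi=\frac1\eta\sum_{i\text{ light}}u_iD(q_i^*,q_i)+\frac2\eta\sum_{i\in A^*\text{ heavy},\ p_i=0}w_i,$$
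and let $\Phi_t$ be its value at the start of round $t$. We have $D(1,1)=0$ and $D(0,1)=1$, and $u_i\le2w_i$ whenever $w_i\le1$. Thus $\Phi_1\le2B/\eta\le\epsilon T$.

We bound $(p_i-p_i^*)g_i$ in one round. For a light feature, Lemma 2 bounds it by the decrease of its term of $\Phi$ in step 4, plus $4\eta v_i+|\hat g_i-g_i|$.

Any other feature contributes only if it is heavy, lies in $A^*$, and has $p_i=0$. There are three cases.

- If it is not flagged, then $|g_i|\le\alpha+|\hat g_i-g_i|$. The terms $\alpha$ sum to at most $\alpha B/\theta=\epsilon$.
- If it is flagged and $w_i\le1$, Lemma 1 gives $|g_i|\le\sqrt{2u_iv_i}\le\eta v_i+w_i/\eta$.
- If it is flagged and $w_i>1$, then $|g_i|\le2\le2w_i/\eta$.

In the last two cases, step 6 lowers $\Phi$ by $2w_i/\eta$.

In step 5, view $p$ and $\Phi$ as functions of $\lambda$. Apart from finitely many points,
$$\eta\,\frac{d\Phi}{d\lambda}=\sum_{i\text{ light},\ p_i(\lambda)>0}\big(p_i^*-p_i(\lambda)\big)\le\kappa-\sum_{i\text{ light}}p_i(\lambda).$$
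This is negative while the constraint is violated, and is always at most $d$. Only the last increment $\eta\epsilon/d$ of $\lambda$ can raise $\Phi$, so step 5 raises it by at most $\epsilon$.

Combining these bounds,
$$\sum_i(p_i-p_i^*)g_i\le\Phi_t-\Phi_{t+1}+\frac\epsilon2\sum_iv_i+2\epsilon+\sum_i|\hat g_i-g_i|.$$
Take expectations, apply Proposition 2 and (2) conditionally on the past, and sum over the rounds. Since $\alpha\le\epsilon$,
$$\mathbb E\sum_{t=1}^Te_t+\frac\epsilon2\,\mathbb E\sum_{t=1}^T\sum_iv_{t,i}\le\Phi_1+4\epsilon T\le5\epsilon T.\tag{5}$$
By Markov's inequality, $\min_te_t\le20\epsilon$ with probability at least $3/4$.

A flag requires $|g_i|>\alpha/2$ or $|\hat g_i-g_i|>\alpha/2$. For a heavy feature with $p_i=0$, Lemma 1 gives $g_i^2\le2e^Bv_i$. By (2) and (5), the expected number of flags in the whole run is at most
$$\frac{8e^B}{\alpha^2}\cdot10T+2T\le\frac N4.$$
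Let $\mathcal G$ be the event that $\min_te_t\le20\epsilon$ and there are at most $N$ flags. In the guided run, $\mathcal G$ has probability at least $1/2$.

**2. Removing the guidance.** First draw the individuals from $P_0$, keeping the other three choices guided. The law of the guided run has density $\prod_t(dQ_{A^*}/dP_0)(X^{(t)})$ with respect to the law of this second run. By (3), the second moment of this density is at most $e^{BT}$. The Cauchy–Schwarz inequality shows that $\mathcal G$ has probability at least $e^{-BT}/4$ in the second run.

Along any trajectory in $\mathcal G$, the random choices of $\kappa$, of the statistics and of the flag outcomes in Algorithm 1 agree with the guided choices with probability at least
$$\frac1{d+1}\,(2m)^{-T}\,N^{-B/\theta}\,(1-1/N)^N.$$
We have $\log N=O(B+\log(1/\epsilon))$. Therefore, with probability at least
$$\frac1{d+1}\exp\Big(-O\Big(\frac{B(B+\log(1/\epsilon))}{\epsilon^2}\Big)\Big),\tag{6}$$
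Algorithm 1 makes all the guided choices and starts some round with $e_t\le20\epsilon$.

**3. Rounding.** Consider the set $A$ output in the first such round. The randomness of step 1 is independent of the trajectory, and the heavy features of $A$ belong to $A^*$.

A sum of independent Bernoulli variables with integer mean has that mean as a median (Jogdeo and Samuels, 1968). The light probabilities sum to at most $\kappa$, and can be increased until they sum to $\kappa$. So $A$ has at most $\kappa$ light features with probability at least $1/2$, and then $|A|\le|A^*|$.

Lemma 3 applies with $\rho=2\theta$. By Chebyshev's inequality, $\|F(A)-F(p)\|_\infty>\epsilon$ has probability at most $m\theta/(2\epsilon^2)=1/4$. Thus, with probability at least $1/4$, we have both $|A|\le|A^*|$ and $\|F(A)-F(A^*)\|_\infty\le21\epsilon$.

**4. Repetition.** One run succeeds for $A^*$ with probability at least some $\pi$ of the form (6). After $\lceil(d+5)/\pi\rceil$ runs, the probability of failing for any of the at most $2^d$ sets is at most $2^de^{-d-5}<0.01$.

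Each run takes $\mathrm{poly}(d,B,1/\epsilon)$ steps. In particular, $u_i\log(1/q_i)\le2\eta T$ for every light feature, so step 5 tries only $O(Td/\epsilon)$ values of $\lambda$. Replacing $\epsilon$ by $\epsilon/21$ completes the proof. □

### A.4 Proof of Corollary 1

*Proof.* Assume $L\ge1$, and apply Theorem 1 with accuracy $\epsilon/(3L)$. Estimate $F(A)$ to the same accuracy for every listed set by sampling from $Q_A$. By Hoeffding's inequality, this can be done within the stated time and with total failure probability $0.01$. Return the listed set of size at most $k$ with the smallest estimated metric. The list loses at most $\epsilon/3$, and the estimates lose at most $2\epsilon/3$. □

### A.5 Proof of Theorem 2

We first turn any statistic $\ell$ into an audit. Add a fair bit $C$ that is independent of everything else in both groups. Let the model predict $1-C$ with probability $(1+\ell(x))/2$, and $C$ otherwise. Let $Y=C$ in the minority group, and let $Y$ be an independent fair bit in the majority group. The majority's FDR, FNR and FPR all equal $1/2$. Under $Q_A$, the minority's all equal $(1+\mathbb E_{Q_A}\ell)/2$. Hence
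$$\mathsf M(A)=\tfrac12\,\mathbb E_{Q_A}\ell.\tag{7}$$

*Proof.* The linear-size reductions of Papadimitriou and Yannakakis (1991) give the following consequence of Gap-ETH. For some constant $\gamma>0$, no randomized $2^{o(n)}$-time algorithm finds a cut within $\gamma n$ of the maximum in graphs with $n$ vertices and bounded degree.

Take such a graph, and greedily partition its edge set $E$ into a constant number $K$ of matchings $E_1,\dots,E_K$. Let $s=16K\epsilon/\gamma$, with $\epsilon$ small enough that $s\le1/2$ and $s^2\le\gamma/(8K)$. Let $a^2=s/\sqrt n$.

The features are independent signs, one for each vertex. They have mean $-a$ in the minority group and $a$ in the majority group. We may take $u_i=4a^2/(1-a^2)\le8a^2$, and give $C$ a bound of $a^2$. The total cost is then at most $9s\sqrt n$.

Define $\tau$, $r$ and $\phi$ by
$$\tau=\arctan(n^{-1/2}),\qquad re^{\mathrm i\phi}=\cos\tau+\mathrm ia^2\sin\tau.$$
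Then $1\ge r^n\ge(1+1/n)^{-n/2}\ge1/2$, and $\phi=\arctan(s/n)\in[s/(2n),s/n]$. Let
$$\ell(x)=\frac12+\frac1{2K}\sum_{j=1}^Kr^{\,n-|E_j|}\sin\Big(\tau\sum_{\{b,c\}\in E_j}x_bx_c\Big)\in[0,1].$$

Put $z_b=1$ for $b\in A$ and $z_b=-1$ otherwise. Under $Q_A$, the products $X_bX_c$ along a matching are independent signs with means $a^2z_bz_c$. So $\mathbb Ee^{\mathrm i\tau X_bX_c}=re^{\mathrm i\phi z_bz_c}$, and
$$\mathbb E_{Q_A}\ell=\frac12+\frac{r^n}{2K}\sum_{j=1}^K\sin\Big(\phi\sum_{\{b,c\}\in E_j}z_bz_c\Big).$$
Each argument of the sine has absolute value at most $s/2$. Using $|\sin t-t|\le|t|^3/6$,
$$\Big|\mathbb E_{Q_A}\ell-\frac12-\frac{r^n\phi}{2K}\big(|E|-2\,\mathrm{cut}(A)\big)\Big|\le\frac{s^3}2.$$
By (7), the cut of an $\epsilon$-optimal set falls short of the maximum by at most
$$\frac K{r^n\phi}\,(2\epsilon+s^3)\le\frac{4Kn}s\,(2\epsilon+s^3)\le\gamma n.$$

The instance has $d=n+1$, and is admissible whenever $B/\epsilon\ge144K\sqrt n/\gamma$. In either regime of the theorem, we can choose admissible parameters with $B^2/\epsilon^2=O(n)$. Samples and evaluations can be simulated to error $2^{-n}$ in polynomial time, which changes the behavior of a $2^{o(n)}$-time algorithm negligibly. The excluded running time would therefore contradict Gap-ETH. □

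### A.6 Proof of Proposition 3

*Proof.* Consider systems of equations $z_iz_jz_l=\pm1$ in signs, each on three distinct variables. Let $\mathrm{val}(z)$ be the fraction of equations satisfied. It is NP-hard to distinguish $\max\mathrm{val}\ge7/8$ from $\max\mathrm{val}\le5/8$ (Håstad, 2001).

Let the first feature be a uniformly random equation, in both groups. Given the equation, the remaining features are independent signs, one for each variable. The three variables of the equation have mean $-a$ in the minority group and $a$ in the majority group. The others are uniform in both groups. Choose a rational $a>0$ with $\big(\frac{1+a}{1-a}\big)^3\le e^\beta$. Then every $Q_A$ satisfies the stated density bounds.

Let $\ell$ indicate that the signs violate the selected equation. With $z$ encoding $A$ as in Appendix A.5,
$$\mathbb E_{Q_A}\ell=\tfrac12-a^3\big(\mathrm{val}(z)-\tfrac12\big).$$
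Take $\epsilon=a^3/10$. By (7), an $\epsilon$-optimal set gives an assignment whose value is within $1/5$ of the maximum. This distinguishes the two cases. □
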